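\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\A}{\mathbf{A}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{The Price of Symmetry in\\ Multi-Dimensional Scaling on Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Symmetry concentrates the output of multi-dimensional scaling (MDS) on a few frequencies. Blumstein and Kvinge showed that Hamming distance has MDS rank about $k^2/2$ on binary strings of length $k$, and about $n^4/2$ on permutations of $n$ objects. We ask how far these ranks can be lowered if distances may change by a constant factor.

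For permutations we find three sharp answers. The least rank is $\Theta(n^4)$ if the approximation is bi-invariant, $\Theta(n^2\log n)$ if it is invariant on one side, and $\Theta(n\log n)$ for arbitrary pseudo-Euclidean configurations. For binary strings, every invariant metric of distortion $D$ has rank $\Omega(k+k^2/D^4)$. This is sharp up to logarithmic factors for all $D$, and the leading constant tends to $1/2$ as $D\to1$. The bound depends on the triangle inequality: without it, a construction from finite geometry achieves constant distortion with $O(k^{5/3})$ frequencies.
\end{abstract}

\section{Introduction}

Rankings and binary strings are elements of groups, and representation theory has long been used to analyze data of this kind \cite{Dia88}. Blumstein and Kvinge \cite{BK} brought this point of view to multi-dimensional scaling. They diagonalized MDS for Hamming distance on the cube $C_2^k$ and on the symmetric group $S_n$, obtaining exact pseudo-Euclidean embeddings of dimensions $\binom{k+1}{2}$ and
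\begin{equation}\label{eq-exact}
(n-1)^2+\Big(\frac{n(n-3)}{2}\Big)^2+\Big(\frac{(n-1)(n-2)}{2}\Big)^2.
\end{equation}
The negative eigenvalues cannot simply be dropped, since any Euclidean embedding of the cube has distortion at least $\sqrt k$ \cite{Enflo}. One may still hope that a nearby distance has much smaller rank. We show that this depends on how much symmetry the nearby distance must keep.

Dimension reduction for indefinite forms has received recent attention. Deng et al.\ \cite{Deng} proved a pseudo-Euclidean Johnson--Lindenstrauss lemma. At constant relative error it reduces a set $X$ to dimension $O(\kappa^2\log|X|)$, where $\kappa$ is the largest ratio of Euclidean to pseudo-Euclidean squared distance (see \cite[Lemma 6.1]{MBV}). For Hamming distance $\kappa$ is at least of order $k$ or $n$ by \cite{Enflo}, so this gives at best $k^3$ and $n^3\log n$. Applying the Euclidean lemma \cite{JL} to permutation matrices and then squaring gives $O(n^2\log^2n)$ for $S_n$, with no invariance.

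Closest to our question is the work of Muravya, Bespalov and Vozianova \cite{MBV}, who bound the pseudo-Euclidean dimension at a given relative error for worst-case metrics. Our concern is with two specific metrics and with the effect of invariance. For positive semi-definite kernels one can often assume bi-invariance by averaging over the group, as in \cite{CGKT}. Averaging does not preserve rank, and our lower bounds show that the loss is unavoidable.

Our contributions, collected in Figure \ref{fig-summary}, are these.
\begin{itemize}
\item The tradeoff between rank and distortion for invariant metrics on $C_2^k$, up to logarithmic factors (Theorem \ref{thm-cube}).
\item The exact optimal rank on $S_n$ under bi-invariance, for distortions from $\sqrt{3/2}$ to order $\sqrt n$, and the optimal order under one-sided invariance (Theorem \ref{thm-sym}).
\item Examples of polynomially smaller rank once invariance or the triangle inequality is given up (Theorems \ref{thm-free} and \ref{thm-geometry}).
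\end{itemize}

Section \ref{sect-mds} defines the problem and lists the standard tools we use. Section \ref{sect-groups} expresses rank in terms of representations. The two main theorems are proved in Section \ref{sect-hamming}, the examples are built in Section \ref{sect-examples}, and Section \ref{sect-conclusion} records what remains open.

\begin{figure}
\begin{center}
$\begin{array}{|l|c|c|}
\hline
\text{class} & C_2^k & S_n\\
\hline
\text{exact Hamming distance} & \sim k^2/2 & \sim n^4/2\\
\text{bi-invariant metric} & \Theta(k^2) & \Theta(n^4)\\
\text{left-invariant metric} & \Theta(k^2) & \Theta(n^2\log n)\\
\text{left-inv.\ dissimilarity} & O(k^{5/3}) & \Theta(n^2\log n)\\
\text{any dissimilarity} & O(k\log k) & \Theta(n\log n)\\
\hline
\end{array}$
\end{center}
\caption{\label{fig-summary} Least MDS rank at a fixed distortion $D>1$. The first row is from \cite{BK}. The entry $O(k^{5/3})$ is proved for $D\ge9$.}
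\end{figure}

\section{Multidimensional Scaling with Distortion}
\label{sect-mds}

A \emph{dissimilarity} on a finite set $X$ is a symmetric function $\rho:X\times X\to\R_{\ge0}$ that vanishes on the diagonal. Put $\A=(\rho(x,y)^2)_{x,y}$ and $\HH=\mathbf I-\frac1{|X|}\one\one^T$. The \emph{MDS rank} $\rk(\rho)$ is the rank of
\[
\M=-\tfrac12\HH\A\HH .
\]
It equals the least dimension of a real vector space with a quadratic form $\mathcal Q$, of any signature, that contains points $\phi(x)$ with $\mathcal Q(\phi(x)-\phi(y))=\rho(x,y)^2$. In particular it cannot increase on passing to a subset. Also
\begin{equation}\label{eq-rank}
\rank\A-2\le\rk(\rho)\le\rank\A .
\end{equation}
These facts are classical; see the proof of \cite[Proposition 2.1]{MBV}.

Throughout, $d$ is Hamming distance, the number of positions at which two strings or two permutations differ. A \emph{$D$-approximation} is a dissimilarity with
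\[
d(x,y)\le\rho(x,y)\le D\,d(x,y)\qquad\text{for all }x,y.
\]
It need not satisfy the triangle inequality unless we call it a metric. The letters $c,C$ denote positive absolute constants that may change from line to line, and $[k]=\{1,\dots,k\}$.

We use four standard estimates. For the second and third see \cite[Chapter 2]{BLM}.

\emph{Volume bound.} In a seminormed space of dimension $m$, a set of points with pairwise distances at least $\delta$ in a ball of radius $R$ has at most $(1+2R/\delta)^m$ elements. Hence that many balls of radius $\delta$ cover the ball.

\emph{Chernoff's bound.} A binomial variable $Y$ of mean $\mu$ satisfies $\Pr(|Y-\mu|>\delta\mu)\le2e^{-\delta^2\mu/3}$ for $0<\delta\le1$.

\emph{Bernstein's inequality.} If $\E|Y|^p\le\frac12p!\,vb^{p-2}$ for all integers $p\ge2$, the average of $N$ independent copies of $Y$ differs from $\E Y$ by more than $\varepsilon$ with probability at most $2\exp(-N\varepsilon^2/(2v+2b\varepsilon))$.

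\emph{Hanson--Wright inequality} \cite{RV}. If $w$ is a vector of independent uniform signs and $B$ is a square matrix, the average of $N$ independent copies of $w^TBw$ differs from $\tr B$ by more than $s$ with probability at most
\[
2\exp\big(-cN\min\{s^2/\|B\|_F^2,\ s/\|B\|_{\rm op}\}\big).
\]

\section{MDS rank on groups}
\label{sect-groups}

Let $G$ be $C_2^k$ or $S_n$. A dissimilarity is \emph{left-invariant} if it is unchanged when both arguments are multiplied on the left by the same element. In that case
\[
\rho(g,h)^2=f(g^{-1}h),\qquad\text{where }f(g):=\rho(e,g)^2 .
\]
It is \emph{bi-invariant} if it is also right-invariant, which means that $f$ is a class function.

\subsection{Representations and Rank}

The irreducible representations $\pi_\lambda$ of both groups can be realized by real orthogonal matrices. Let $d_\lambda$ be their dimensions and $\chi_\lambda$ their characters. There is a unique expansion
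\begin{equation}\label{eq-fourier}
f(g)=\sum_\lambda\tr\big(F_\lambda\pi_\lambda(g)\big)
\end{equation}
with real $d_\lambda\times d_\lambda$ matrices $F_\lambda$. We say that the frequency $\lambda$ \emph{occurs} if $F_\lambda\ne0$. The next lemma is standard Fourier analysis, and its bi-invariant case is the one used in \cite{BK}.

\begin{lemma}\label{lem-rank}
If $\rho$ is left-invariant, then
\[
\rk(\rho)=\sum_{\lambda\text{ nontrivial}}d_\lambda\rank F_\lambda .
\]
If $\rho$ is bi-invariant, each nontrivial frequency that occurs contributes $d_\lambda^2$.
\end{lemma}

\begin{proof}
The tuples $(\pi_\lambda(g^{-1}))_\lambda$ span the direct sum of the full matrix algebras. So the row space of $\A$ consists of the functions $h\mapsto\sum_\lambda\tr(F_\lambda X_\lambda\pi_\lambda(h))$ with $X_\lambda$ arbitrary. The summand indexed by $\lambda$ has dimension $d_\lambda\rank F_\lambda$. The matrix $\HH$ commutes with $\A$ and deletes the trivial summand. For a class function each $F_\lambda$ is scalar.
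\end{proof}

For $S_n$, call a frequency \emph{small} if it is one of
\[
[n],\quad[n-1,1],\quad[n-2,2],\quad[n-2,1,1],
\]
or the product of one of these with the sign representation. Their dimensions are $1$, $n-1$, $n(n-3)/2$ and $(n-1)(n-2)/2$. We call the last two and their sign twists \emph{quadratic}. By a theorem of Rasala \cite{Rasala}, for all sufficiently large $n$,
\begin{equation}\label{eq-rasala}
d_\lambda\ge n(n-1)(n-5)/6\quad\text{unless $\lambda$ is small.}
\end{equation}

\section{MDS with approximate Hamming distance}
\label{sect-hamming}

\subsection{Invariant metrics on binary data}

Identify elements of $C_2^k$ with subsets of $[k]$. The characters are the Walsh functions $\chi_\gamma(z)=(-1)^{|\gamma\cap z|}$. By Lemma \ref{lem-rank}, the rank of an invariant dissimilarity is the number of nonconstant Walsh functions in $f$.

\begin{theorem}\label{thm-cube}
Let $k\ge2$ and $1\le D\le\sqrt k$.
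\begin{itemize}
\item[i.] If an invariant metric $\rho$ on $C_2^k$ is a $D$-approximation, then $\rk(\rho)\ge\max\{k,\ k^2/(8D^4)\}$ and
\[
\sqrt{\rk(\rho)}\ge\sqrt{\tbinom k2}-\sqrt{(1-D^{-2})\tbinom{k+1}2}.
\]
\item[ii.] There is such a metric of rank at most $k+Ck^2(\log k)^6/D^4$.
\end{itemize}
\end{theorem}

Thus the rank found in \cite{BK} is optimal up to a constant at constant distortion, and up to a factor $1+o(1)$ at distortion $1+o(1)$. Rank $O(k)$ first becomes possible at distortion $k^{1/4+o(1)}$. Classical MDS, which keeps only the $k$ positive directions, has distortion $k^{1/2}$.

The difficulty in (i) is that the Walsh functions may have any degree and their coefficients may cancel. We avoid estimating individual coefficients by passing to small hitting sets, found with the alteration method of \cite{Alon90}. Studying a sparse function through a few coordinates is also the theme of \cite{WY}.

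\begin{proof}[Proof of (i)]
Write $f=\sum_\gamma a_\gamma\chi_\gamma$. Let $\Gamma$ be the family of nonempty $\gamma$ with $a_\gamma\neq0$, and put $m=|\Gamma|=\rk(\rho)$. If $m<k$, linear algebra over $\mathbb F_2$ gives $z\ne\emptyset$ with $\chi_\gamma(z)=1$ for all $\gamma\in\Gamma$. Then $f(z)=f(\emptyset)=0$, which is impossible. So $m\ge k$. Put $E=\binom k2$. We may assume $m\le E$, since otherwise all the claims hold.

For $S\subseteq[k]$ define the subcube average
\[
F(S)=2^{-|S|}\sum_{z\subseteq S}f(z)=\sum_{\gamma\cap S=\emptyset}a_\gamma .
\]
For $i\notin S$ we have
\begin{equation}\label{eq-incr}
F(S\cup\{i\})-F(S)=-\sum_{\gamma\ni i,\ \gamma\cap S=\emptyset}a_\gamma .
\end{equation}
The triangle inequality gives $\sqrt{f(z\cup\{i\})}\le\sqrt{f(z)}+D$, so $f(z\cup\{i\})-f(z)\le D^2(2|z|+1)$. Averaging over $z\subseteq S$ yields
\begin{equation}\label{eq-lip}
F(S\cup\{i\})-F(S)\le\tfrac12D^2(|S|+1).
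\end{equation}

Suppose $T_i\subseteq[i-1]$ meets every $\gamma\in\Gamma$ that contains $i$ and meets $[i-1]$. Then the right side of \eqref{eq-incr} is the same for $S=[i-1]$ and for $S=T_i$. We may therefore bound $F([i])-F([i-1])$ by \eqref{eq-lip} with $S=T_i$. Now $F(\emptyset)=0$, and $F([k])$ is at least the average of $|z|^2$, which is $k(k+1)/4$. Summing over $i$,
\begin{equation}\label{eq-hit}
D^{-2}\tbinom{k+1}2\le k+\sum_i|T_i| .
\end{equation}

To construct $T_i$, select each element of $[i-1]$ independently with probability $p$, and add one element for each required set that was missed. As $i$ runs over the elements of $\gamma$ other than the least, $|\gamma\cap[i-1]|$ takes each of the values $1,\dots,|\gamma|-1$ once. Hence
\[
\E\sum_i|T_i|\le pE+m\sum_{j\ge1}(1-p)^j=pE+\frac mp-m .
\]
With $p=\sqrt{m/E}$, inequality \eqref{eq-hit} becomes
\begin{align*}
D^{-2}\tbinom{k+1}2&\le k+2\sqrt{mE}-m\\
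&=\tbinom{k+1}2-(\sqrt E-\sqrt m)^2 .
\end{align*}
This proves the displayed claim. Since $m\ge k$, it also gives $k^2/(2D^2)\le2\sqrt{mE}\le k\sqrt{2m}$, so $m\ge k^2/(8D^4)$.
\end{proof}

For (ii) we use random parities at dyadic densities, a device from \cite{KOR}. Using all scales together leaves enough slack for the triangle inequality to survive the sampling.

\begin{proof}[Proof of (ii)]
Fix $r=2^J\le k$ with $J\ge0$. Put $\delta=1/(20(J+1))$, $T=2^{16}$ and $N=\lceil C\delta^{-2}r^2\log k\rceil$. For each $u\in\{1,2,4,\dots,r\}$ let $\mathcal S_u$ be a list of $N$ independent random sets, each containing every coordinate independently with probability $1/(2u)$. Define
\[
f(z)=(J+2)|z|+\sum_u\frac{8u^2}N\sum_{S\in\mathcal S_u}\Big\lfloor\frac{|z\cap S|}2\Big\rfloor .
\]
The floor equals $\frac12|z\cap S|-\frac14(1-\chi_S(z))$. So $f$ involves at most $k+(J+1)N$ nonconstant Walsh functions. For disjoint $x,y$,
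\begin{equation}\label{eq-defect}
f(x\cup y)-f(x)-f(y)=\sum_u\frac{8u^2}NN_u(x,y)\ge0,
\end{equation}
where $N_u(x,y)$ counts the sets in $\mathcal S_u$ having odd intersection with both $x$ and $y$.

\emph{Expectations.} Let $\beta_u(t)=u(1-(1-1/u)^t)$, with $\beta_u(0)=0$. This lies between $\frac12\min(t,u)$ and $\min(t,u)$, and is at least $1$ for $t\ge1$. A set in $\mathcal S_u$ has odd intersection with a given $t$-set with probability $\beta_u(t)/(2u)$. So \eqref{eq-defect} has mean $2\sum_u\beta_u(|x|)\beta_u(|y|)$, and $f(z)$ has mean $\Phi(|z|)$, where
\[
\Phi(t)=t+\sum_u\Phi_u(t),\qquad\Phi_u(t)=t+2u(t-\beta_u(t)).
\]
We have $\Phi_u\ge\beta_u^2$, because both vanish at $0$ and
\[
\Phi_u(t+1)-\Phi_u(t)=1+2\beta_u(t)\ge\beta_u(t+1)^2-\beta_u(t)^2 .
\]
If $t\ge2$, the largest $u\le\min(r,t/2)$ satisfies
\[
\Phi_u(t)-\beta_u(t)^2\ge2ut-3u^2\ge t\min(t,r)/8 .
\]
With $B(t)=\sum_u\beta_u(t)^2$ we obtain, for every $t\ge1$,
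\begin{equation}\label{eq-slack}
\Phi(t)\ge B(t)+t\min(t,r)/8 .
\end{equation}
As $B(t)\le(J+1)t\min(t,r)$, it follows that $(1+\delta)B\le(1-\delta)\Phi$.

\emph{Concentration.} For each $b\le Tr$ there are at most $k^{2b}$ disjoint pairs with $1\le|x|\le|y|=b$. For each of them $N_u(x,y)$ is binomial with mean at least
\[
N\min(b,u)/(8u^2)\ge Nb/(8Tr^2).
\]
By Chernoff's bound and a union bound, we can fix the lists so that all these counts are within a factor $1\pm\delta$ of their means, and so that each coordinate lies in at most $N/u$ sets of $\mathcal S_u$.

Adding one point at a time in \eqref{eq-defect} shows that $f(z)\ge(1-\delta)\Phi(|z|)$ for $|z|\le Tr$. By \eqref{eq-slack}, $f(z)\ge|z|^2/16$ for $|z|\le r$. Splitting larger sets into pieces of size $r$ and using \eqref{eq-defect} gives
\begin{equation}\label{eq-lower}
f(z)\ge|z|\min(|z|,r)/32\qquad\text{for all }z .
\end{equation}

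\emph{Triangle inequality.} Since $f$ is monotone under inclusion, it suffices to bound \eqref{eq-defect} by $2\sqrt{f(x)f(y)}$ for disjoint sets of sizes $1\le a\le b$. If $b\le Tr$, Cauchy--Schwarz bounds \eqref{eq-defect} by
\[
2(1+\delta)\sqrt{B(a)B(b)}\le2(1-\delta)\sqrt{\Phi(a)\Phi(b)},
\]
as required. If $b>Tr$, we use $N_u(x,y)\le N\min(a/u,1)$ to bound \eqref{eq-defect} by $16r\min(a,r)$. By \eqref{eq-lower}, $2\sqrt{f(x)f(y)}\ge\sqrt T\,r\min(a,r)/16$, which is the same number.

So $\sqrt f$ defines an invariant metric. Singletons have $f=J+2$, whence
\[
r|z|^2/(32k)\le f(z)\le(J+2)|z|^2 .
\]
Let $r$ be the least power of two that is at least $32k(\log_2k+2)/D^2$. If $r\le k$, rescaling gives a $D$-approximation of rank at most $k+Cr^2(\log k)^4$, which is the stated bound. If $r>k$, then $D^2\le C\log k$ and $d$ itself meets the bound.
\end{proof}

\subsection{Invariant approximations on the symmetric group}

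Write $|\sigma|=d(e,\sigma)$ for the number of points moved by $\sigma$, and $P_\sigma$ for its permutation matrix. The lower bounds below do not assume the triangle inequality.

\begin{theorem}\label{thm-sym}
Let $n$ be sufficiently large and $1\le D\le\sqrt n/32$.
\begin{itemize}
\item[i.] Every left-invariant $D$-approximation on $S_n$ has rank at least
\[
cn^2\Big(1+\frac{\log n}{D^2\log 2D}\Big).
\]
\item[ii.] For $0<\varepsilon\le\frac12$, some left-invariant metric of rank at most $C\varepsilon^{-3}n^2\log n$ is a $(1-\varepsilon)^{-1}$-approximation. For $D\ge2$, some left-invariant $D$-approximation has rank at most $Cn^2(1+D^{-2}\log n)$.
\item[iii.] Every bi-invariant $D$-approximation has rank at least
\[
R_n=(n-1)^2+\big(n(n-3)/2\big)^2 .
\]
If $D\ge\sqrt{3/2}$, a bi-invariant metric attains this value.
\end{itemize}
\end{theorem}

By (iii), the last term of \eqref{eq-exact} can be removed at distortion $\sqrt{3/2}$, and nothing more can be saved under bi-invariance until the distortion has order $\sqrt n$. Both lower bounds come from the following lemma, which forces the quadratic frequencies to occur with logarithmic multiplicity.

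\begin{lemma}\label{lem-mult}
Let $n$ and $D$ be as in the theorem, and let $\rho$ be a left-invariant $D$-approximation in which only small frequencies occur. Let $m$ be the sum of $\rank F_\lambda$ over the quadratic frequencies. Then $m\ge c\log n/(D^2\log2D)$. In particular $m\ge1$.
\end{lemma}

\begin{proof}
If $m$ is too small, we will find many disjoint transpositions on whose products $f$ is nearly additive. This is incompatible with quadratic growth.

\emph{Step 1: a normal form.} In \eqref{eq-fourier}, delete the factor $\operatorname{sgn}(\sigma)$ from the four sign-twisted terms, and call the resulting function $g$. It agrees with $f$ on even permutations.

Let $S_n$ act on $n\times n$ matrices by permuting rows and columns together. The representation $[n-2,2]$ occurs among symmetric matrices with zero diagonal, and $[n-2,1,1]$ among antisymmetric matrices. A term $\tr(F\pi(\sigma))$ is a sum of $\rank F$ matrix coefficients $\langle u,\pi(\sigma)v\rangle$. Collecting the $m$ quadratic matrix coefficients, we get
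\begin{equation}\label{eq-form}
g(\sigma)=\sum_iL_{i,\sigma(i)}+\sum_{i<j}\langle u_{\sigma(i)\sigma(j)},v_{ij}\rangle
\end{equation}
with $L_{ij}\in\R$ and $u_{ij},v_{ij}\in\R^m$. In each of the $m$ coordinates, the arrays $u$ and $v$ are both symmetric or both antisymmetric. So each summand of the second sum is unchanged when $i$ and $j$ are exchanged.

For disjoint transpositions $\tau_1,\dots,\tau_t$ and $x\in\{0,1\}^t$, write $\tau^x=\prod_i\tau_i^{x_i}$. Every term of \eqref{eq-form}, evaluated at $\sigma\tau^x$, depends on at most two bits of $x$. So $x\mapsto g(\sigma\tau^x)$ is a multilinear polynomial of degree at most two.

For a quadruple $Q=(a,a',b,b')$ of distinct points put
\[
V(Q)=v_{ab}-v_{a'b}-v_{ab'}+v_{a'b'},
\]
and define $U(Q)$ likewise from $u$. With $\tau_1=(a\,a')$ and $\tau_2=(b\,b')$,
\begin{multline}\label{eq-second}
g(\sigma)-g(\sigma\tau_1)-g(\sigma\tau_2)+g(\sigma\tau_1\tau_2)\\
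=\langle U(\sigma Q),V(Q)\rangle .
\end{multline}
Indeed, only the four pairs with one point in $\{a,a'\}$ and one in $\{b,b'\}$ survive on the left. The vectors paired with $v_{ab},v_{a'b},v_{ab'},v_{a'b'}$ are $U(\sigma Q)$ times $+1,-1,-1,+1$.

\emph{Step 2: a seminorm.} Put $K=729D^2$. We claim that
\begin{equation}\label{eq-local}
|g(\sigma)|\le K\qquad\text{whenever }|\sigma|\le8 .
\end{equation}
For even $\sigma$ this is clear. For odd $\sigma$ take five disjoint transpositions, and let $G(s)$ be the average of $g(\sigma\tau^x)$ over strings $x$ with $s$ ones. Then $G$ is a polynomial of degree at most two, so
\[
g(\sigma)=G(0)=\tfrac{15}8G(1)-\tfrac{10}8G(3)+\tfrac38G(5).
\]
The right side involves only even permutations moving at most $18$ points. So $G(1),G(3),G(5)\in[0,324D^2]$, and \eqref{eq-local} follows.

Define a seminorm on $\R^m$ by $\|v\|=\max_{Q'}|\langle U(Q'),v\rangle|$. For any quadruples $Q,Q'$ there is a permutation $\sigma$ with $\sigma Q=Q'$ that moves only points of $Q$ and $Q'$. All four permutations in \eqref{eq-second} then move at most $8$ points. Therefore $\|V(Q)\|\le4K$ for every $Q$.

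\emph{Step 3: pigeonholing.} For distinct $a,b\le n-2$ let $w_{ab}=V(a,n-1,b,n)$. For quadruples in $[n-2]$, cancellation gives
\begin{equation}\label{eq-w}
V(a,a',b,b')=(w_{ab}-w_{ab'})-(w_{a'b}-w_{a'b'}).
\end{equation}
By the volume bound, the ordered pairs $(a,b)$ can be colored with at most $R=(1+16K)^m$ colors so that vectors $w_{ab}$ of the same color are within distance $1$.

Let $t$ be the least even integer exceeding $K/3$. Then $t\le245D^2\le n/4$. Suppose that $n-2t>R^{2t}$. We choose disjoint pairs $\{a_j,a_j'\}\subseteq[n-2]$ for $j=1,\dots,t$ in turn. At stage $j$, label each of the $n-2j$ unused points $b$ by the colors of $(a,b)$, where $a$ runs over the $2j-2$ points already chosen. There are more points than labels, so we may take $a_j,a_j'$ with equal labels. By \eqref{eq-w},
\[
\|V(a_i,a_i',a_j,a_j')\|\le2\qquad\text{for all }i<j .
\]

Put $\tau_j=(a_j\,a_j')$. The polynomial $g(\tau^x)$ has constant term $0$. Its linear coefficients are at most $K$ by \eqref{eq-local}, and its quadratic coefficients are at most $2$ by \eqref{eq-second}. Since $t$ is even,
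\[
4t^2\le f(\tau_1\cdots\tau_t)=g(\tau_1\cdots\tau_t)\le Kt+t^2 .
\]
This contradicts $t>K/3$. Hence $(1+16K)^{2tm}\ge n-2t\ge n/2$, and the lemma follows on taking logarithms.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-sym}]
(i) If a frequency that is not small occurs, Lemma \ref{lem-rank} and \eqref{eq-rasala} give rank at least $cn^3$. Otherwise the rank is at least $mn(n-3)/2$, and Lemma \ref{lem-mult} applies.

(ii) Let $q=\lceil2/\varepsilon\rceil$ and $N=\lceil C\varepsilon^{-1}\log n\rceil$. By Chernoff's bound there are maps $h_1,\dots,h_N:[n]\to[q]$ such that any two distinct points have equal images under at most $\varepsilon N$ of them. Put
\[
\rho_j(\sigma,\tau)=\#\{i:h_j(\sigma^{-1}(i))\ne h_j(\tau^{-1}(i))\}.
\]
These are left-invariant pseudometrics. Each is at most $d$, and their average is at least $(1-\varepsilon)d$. Their root mean square is therefore a metric lying between $(1-\varepsilon)d$ and $d$. The function $n-\rho_j$ is an inner product of indicator vectors in $\R^{nq}$, so the matrix of $\rho_j^2$ has rank at most $(nq+1)^2$. This proves the first assertion.

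For the second we use Hutchinson's trace estimator \cite{Hutch}. Let $B_\sigma=(I-P_\sigma)\otimes(I-P_\sigma)$. Its trace is $|\sigma|^2$, its Frobenius norm is $2|\sigma|$, and its operator norm is at most $4$. Put $\alpha=D^2/6$ and $N=\lceil C\alpha^{-1}\log n\rceil$. For independent uniform sign vectors $w_j\in\R^{n^2}$ define
\[
f(\sigma)=\alpha|\sigma|+\frac1N\sum_{j=1}^Nw_j^TB_\sigma w_j .
\]
Then $f(e)=0$ and $f(\sigma^{-1})=f(\sigma)$. If $|\sigma|=t\ge2$, the Hanson--Wright inequality shows that $f(\sigma)$ differs from its mean $t^2+\alpha t$ by more than half that mean with probability at most $2e^{-cN\alpha t}$. At most $n^{2t}$ permutations move $t$ points. So for some choice of the $w_j$, all $\sigma$ satisfy
\[
|\sigma|^2\le2f(\sigma)\le3(1+\alpha/2)|\sigma|^2\le D^2|\sigma|^2 .
\]
Finally, $f$ is an affine function of $P_\sigma$ plus $N$ matrix coefficients of $P_\sigma\otimes P_\sigma$. Hence the matrix $2f(\sigma^{-1}\tau)$ has rank at most $1+(N+1)n^2$.

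(iii) Suppose $\rk(\rho)<R_n$. By Lemma \ref{lem-rank} and \eqref{eq-rasala}, only small frequencies occur. By Lemma \ref{lem-mult}, a quadratic frequency $\lambda$ occurs, and this leaves no room for another frequency of dimension greater than one. Thus on even permutations $f=a(d_\lambda-\chi_\lambda)$ for some $a>0$. For an even involution this reads
\[
f(\sigma)=2a\rank(I-\pi_\lambda(\sigma)).
\]
The right side is subadditive under products. Taking a product of $t=\lfloor n/4\rfloor$ disjoint double transpositions gives $16t^2\le16D^2t$, contrary to $D\le\sqrt n/32$.

To attain $R_n$, let $c_1(\sigma)$ and $c_2(\sigma)$ count fixed points and $2$-cycles, and put $f(\sigma)=|\sigma|^2+2c_2(\sigma)$. From $\chi_{n-1,1}=c_1-1$ and $\chi_{n-2,2}=\binom{c_1}2+c_2-c_1$ we get
\[
f=n^2-2n+3-(2n-3)\chi_{n-1,1}+2\chi_{n-2,2}.
\]
So the rank is $R_n$. Since $2c_2(\sigma)\le|\sigma|\le|\sigma|^2/2$, this is a $\sqrt{3/2}$-approximation.

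It remains to check the triangle inequality. If $\sigma,\tau$ have disjoint supports, then
\[
f(\sigma\tau)-f(\sigma)-f(\tau)=2|\sigma||\tau|\le2\sqrt{f(\sigma)f(\tau)} .
\]
Otherwise $|\sigma\tau|\le|\sigma|+|\tau|-1$, and so
\[
\sqrt{f(\sigma\tau)}\le|\sigma\tau|+\tfrac12\le\sqrt{f(\sigma)}+\sqrt{f(\tau)} .\qedhere
\]
\end{proof}

\section{Low-Rank Examples}
\label{sect-examples}

We now give two constructions that fall below the bounds of Section \ref{sect-hamming} by dropping their hypotheses.

\subsection{Giving up invariance}

\begin{theorem}\label{thm-free}
For $0<\varepsilon\le\frac14$ and $n,k\ge2$, there are $(1+\varepsilon)$-approximations of rank at most $C\varepsilon^{-2}n\log n$ on $S_n$, and at most $C\varepsilon^{-2}k\log k$ on $C_2^k$. For large $n$, every $D$-approximation on $S_n$ has rank at least $cn\log n/\log2D$.
\end{theorem}

Squared Hamming distance is the fourth power of a Euclidean distance, so it is a Gaussian fourth moment. We control the heavy tails of that moment by wrapping each Gaussian coordinate around a circle, as in random Fourier features \cite{RR} and in \cite{BRS}. The argument works because there are few short difference vectors. By contrast, Naor and Ren \cite{NR} show that a $k^{-1/2}$-dense subset of the sphere in $\R^k$ needs $\Omega((k/\log k)^2)$ coordinates to embed in $\ell_4$ with constant distortion.

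\begin{proof}
Put $R^2=4n/\varepsilon$ and $h(x)=\frac13R^4\sin^4(x/R)$. Let $Z_1,\dots,Z_N$ be independent $n\times n$ standard Gaussian matrices, let $X_j(\sigma)=\langle Z_j,P_\sigma\rangle/\sqrt2$, and set
\[
\rho(\sigma,\tau)^2=\frac1N\sum_{j=1}^Nh\big(X_j(\sigma)-X_j(\tau)\big).
\]
Since $8\sin^4\theta=3-4\cos2\theta+\cos4\theta$, each summand is a constant plus a matrix of rank at most four. So $\rk(\rho)\le4N$.

Fix a pair with $d(\sigma,\tau)=t>0$. Then $\rho(\sigma,\tau)^2/t^2$ is an average of $N$ independent copies of $Y=h(\sqrt t\,\xi)/t^2$, where $\xi$ is standard normal. From $\theta^4-\frac23\theta^6\le\sin^4\theta\le\theta^4$ we obtain
\[
1-\varepsilon\le1-\frac{10t}{3R^2}\le\E Y\le1 .
\]
With $b=R^2/t$ we also have $0\le Y\le\min(\xi^4,b\xi^2)$. For $p\ge2$ this gives
\[
\E Y^p\le b^{p-2}\,\E\xi^{2p+4}\le192\,p!\,(4b)^{p-2},
\]
using $(2p+3)!!\le2^{p+2}(p+2)!$ and $(p+1)(p+2)\le3\cdot2^p$. By Bernstein's inequality, the average differs from $\E Y$ by more than $\varepsilon$ with probability at most $2\exp(-N\varepsilon^2t/(800n))$.

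This event depends on the pair only through $P_\sigma-P_\tau$. That matrix has $t$ nonzero rows, each with one entry $1$ and one entry $-1$, so it takes at most $n^{3t}$ values. For $N=\lceil C\varepsilon^{-2}n\log n\rceil$, a union bound gives an outcome with $1-2\varepsilon\le\rho^2/d^2\le1+\varepsilon$ on all distinct pairs. Replacing $\varepsilon$ by $\varepsilon/4$ and rescaling proves the claim for $S_n$. For the cube, restrict to the subgroup of $S_{2k}$ generated by $k$ disjoint transpositions.

For the lower bound, at most $2^nn^{n/2}$ permutations lie within distance $n/2$ of a given one. So there are at least $n!/(2^nn^{n/2})$ permutations at pairwise distance at least $n/2$. In the supremum norm, the corresponding rows of $\A$ have norm at most $D^2n^2$. They differ pairwise by at least $n^2/4$, because $\A$ has zero diagonal. The volume bound and \eqref{eq-rank} give
\[
(1+8D^2)^{\rk(\rho)+2}\ge n!/(2^nn^{n/2}),
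\]
and the claim follows.
\end{proof}

\subsection{Giving up the triangle inequality}

\begin{theorem}\label{thm-geometry}
There is an invariant $9$-approximation on $C_2^k$ of rank at most $Ck^{5/3}$.
\end{theorem}

We use the expansion of point--plane incidences in projective space, as in \cite{Alon86}, together with a parity correction that removes their excess weight on small sets.

\begin{proof}
By Bertrand's postulate and restriction to a subcube, we may assume $k=q^3+q^2+q+1$ with $q$ prime. Identify the coordinates with the points of projective $3$-space over $\mathbb F_q$. Orthogonality for the dot product on $\mathbb F_q^4$ exchanges points with planes and permutes the lines. For a line $\ell$ let $n_\ell=|z\cap\ell|$, and let $\bar n_\ell\in\{0,1\}$ be its parity. Define
\[
f_1(z)=\sum_\ell\big(n_\ell\,n_{\ell^\perp}-\bar n_\ell\,\bar n_{\ell^\perp}\big).
\]
For integers $a,b\ge0$ we have $0\le ab-\bar a\bar b\le a(a-1)+b(b-1)$, as one checks according to whether none, one or both of $a,b$ exceed $1$. Two points lie on exactly one line, so $0\le f_1(z)\le2|z|^2$.

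Let $B_{ij}=1$ if $i\perp j$ and $B_{ij}=0$ otherwise. The number of lines with $i\in\ell\subseteq j^\perp$ is $(q+1)B_{ij}$. Viewing $z$ as an indicator vector,
\[
\sum_\ell n_\ell\,n_{\ell^\perp}=(q+1)z^TBz .
\]
The matrix $B$ has $O(q^5)$ nonzero entries. There are $O(q^4)$ lines, and each $\bar n_\ell\,\bar n_{\ell^\perp}$ involves at most four Walsh functions. So $f_1$ involves $O(q^5)$ Walsh functions.

The symmetric matrix $B$ has row sums $q^2+q+1$ and satisfies $B^2=q^2I+(q+1)\one\one^T$. Its eigenvalues on $\one^\perp$ are thus $\pm q$, and
\[
z^TBz\ge\frac{q^2+q+1}k|z|^2-q|z|\ge\frac{|z|^2}{q+1}-q|z| .
\]
Also $\sum_\ell\bar n_\ell\,\bar n_{\ell^\perp}\le\sum_\ell n_\ell=(q^2+q+1)|z|$. Hence $f_1(z)\ge|z|^2-4q^2|z|$, which is at least $|z|^2/2$ when $|z|\ge r:=8q^2$.

For smaller sets, take $N=\lceil Cr\log k\rceil$ independent random subsets of density $1/(2r)$. Let $\nu(z)$ count those having odd intersection with $z$. For $|z|\le r$ its mean lies between $N|z|/(4r)$ and $N|z|/(2r)$. By Chernoff's bound and a union bound, the subsets can be fixed so that
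\[
N|z|/(8r)\le\nu(z)\le N|z|/r\qquad\text{for all }|z|\le r .
\]
The upper bound extends to all $z$, since $\nu$ is subadditive. The function $f_2=(8r\nu/N)^2$ involves at most $(N+1)^2=O(q^4\log^2q)$ Walsh functions. So $f=2f_1+f_2$ involves $O(q^5)=O(k^{5/3})$ of them, and it satisfies $|z|^2\le f(z)\le68|z|^2$.
\end{proof}

\section{Conclusion}
\label{sect-conclusion}

Among bi-invariant metrics, the two Hamming embeddings of \cite{BK} can be shortened by only a constant factor at constant distortion. On the symmetric group the cause is the symmetry itself. Giving up one side of it lowers the rank from order $n^4$ to $n^2\log n$, and arbitrary pseudo-Euclidean configurations reach $n\log n$. On the cube, invariance alone does not force quadratic rank, but together with the triangle inequality it does.

Several cases remain open. At large constant distortion, we know only that the least rank of an invariant dissimilarity on the cube lies between $k$ and $Ck^{5/3}$. We do not know whether the logarithm in the bound $O(k\log k)$ is needed. We have also not determined the least rank for metrics with no invariance. In particular, it would be interesting to know whether every metric within constant distortion of the cube has rank $\Omega(k^2)$.

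\end{document}
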